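\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\salt{\vskip 0.1 true cm}
\def\qedp{\hfill $\blacksquare$}

\title{Classification for Dynamical Systems: \\
A Simple Proof of a Sharp Margin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We study the margin of a Support Vector Machine trained on
normalized trajectories of two linear systems of orders $n_1$ and $n_2$.
Battistelli and Tesi proved that this margin is at least
$\beta/\sqrt{2(n_1+n_2)}$, where $\beta$ is the squared sine of the
smallest angle between the two spaces of trajectories. We derive their theorem
from a single identity. The same argument raises the bound to
$\sqrt{\beta/(n_1+n_2)}$ and gives the exact worst-case margin
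for every pair of distinguishable systems.
\end{abstract}


\section{Introduction}

Suppose that finitely many output trajectories have been recorded from
two unknown linear systems, and that a \emph{Support Vector Machine} (SVM)
is trained to tell the two sources apart. Standard guarantees on the
resulting classifier are expressed through its \emph{margin}
\cite{Burges1998,Bartlett1999}. The question addressed here is how small
this margin can be when nothing is assumed about the choice of the trajectories.

In \emph{systems and control}, an answer was given by Battistelli and Tesi
\cite{BT2018}.\footnote{A journal version appeared as \cite{BT2021}.
All theorem numbers and comparisons refer to the preprint
\cite{BT2018}; we have not consulted the full text of \cite{BT2021}.}
Their main theorem \cite[Theorem 5]{BT2018} states that, with a quadratic
kernel and normalized data, the margin satisfies
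\begin{equation} \label{eq:BT}
\rho_D \geq \frac{\beta}{\sqrt{2\,(n_1+n_2)}}.
\end{equation}
Here $n_1,n_2$ are the system orders and $\beta=\sin^2\theta_1$,
with $\theta_1$ the smallest \emph{principal angle} between the two
spaces of trajectories. The proof compares the SVM with a least-squares
classifier. After two preparatory theorems, it estimates separately the norm
and the values of that classifier, and for the second estimate it calls on
an earlier result about switched systems. Later work has developed
minimum-distance classifiers for linear \cite{MB2023,MB2024} and
nonlinear \cite{Martinez2026} dynamics, but we know of no other proof
of (\ref{eq:BT}).

In \emph{machine learning}, the same geometry appears whenever the classes are
modelled as subspaces. Principal vectors underlie the difference subspaces
of Fukui and Maki \cite{Fukui2015}. Xu \emph{et al.} \cite{Xu2025} use
the smallest principal angle to bound the number of random quadratic
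features that suffice to separate two subspaces. Closest to our construction is
the work of Buckholtz \cite{Buckholtz1997,Buckholtz2000} in operator theory,
on the inverse of a difference of projections (see Remark \ref{rem:credit}).

In this paper, we keep from \cite{BT2018} the idea of comparing the SVM with
a model-based classifier, but we choose one whose value is
\emph{exactly} $+1$ or $-1$ on every normalized trajectory.
Its values then need no estimate. Neither does its norm: the classifier
is itself a combination of feature vectors of normalized trajectories, so
its squared norm is just the sum of the weights. The proof takes
a few lines and uses no result from \cite{BT2018} or its references.
It also yields a stronger bound than (\ref{eq:BT}), which is attained.

Sections II and III set up the notation.
Sections IV and V contain the proof, followed by the tightness result.
Section VI compares the argument with the original one, Section VII
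works out an example, and Section VIII concludes.


\section{Framework}

As in \cite{BT2018}, the data come from two systems
\begin{equation} \label{eq:sys}
x_i(t+1) = A_i\, x_i(t), \quad y_i(t) = C_i\, x_i(t), \quad i=1,2,
\end{equation}
with $x_i \in \mathbb R^{n_i}$ and $y_i \in \mathbb R^m$.
A \emph{trajectory} is a vector $Y = \mathrm{col}(y(0),\ldots,y(N-1))$
of $N$ consecutive outputs. The trajectories of the $i$-th system form the
column space $\mathcal V_i$ of
\begin{equation}
\mathcal O_i := \mathrm{col}\,(C_i,\, C_i A_i,\, \ldots,\, C_i A_i^{N-1}).
\end{equation}
A real function of $Y$ is a \emph{correct classifier} when it is positive on
$\mathcal V_1 \setminus \{0\}$ and negative on $\mathcal V_2 \setminus \{0\}$.
Our only hypothesis is the one made in \cite{BT2018}.
\salt

\emph{Assumption 1.}
$\mathrm{rank}\,[\,\mathcal O_1 \;\; \mathcal O_2\,] = n_1+n_2$, that is,
$\dim \mathcal V_i = n_i$ and $\mathcal V_1 \cap \mathcal V_2 = \{0\}$. \qedp

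\subsection{Principal angles}

We recall the standard construction of these angles \cite{Bjorck1973}.
Let the columns of $U_i$ be an orthonormal basis of $\mathcal V_i$, let
$U_1^\top U_2 = R_1 S R_2^\top$ be a full singular value decomposition,
and let $r := \min\{n_1,n_2\}$.
\salt

\begin{definition}[Principal angles and vectors] \label{def:angles}
The \emph{principal angles}
$0 \leq \theta_1 \leq \dots \leq \theta_r \leq \pi/2$ are given by
$\cos\theta_j = S_{jj}$. The \emph{principal vectors} are the columns
$u_1,\ldots,u_{n_1}$ of $U_1R_1$ and $v_1,\ldots,v_{n_2}$ of $U_2R_2$. \qedp
\end{definition}
\salt

Thus $\{u_j\}$ and $\{v_j\}$ are orthonormal bases of $\mathcal V_1$ and
$\mathcal V_2$ with
\begin{equation} \label{eq:principal}
u_j^\top v_j = \cos\theta_j \;\; (j \leq r), \qquad
u_j^\top v_h = 0 \;\; (j \neq h).
\end{equation}
To cover unequal orders, we set $\theta_j := \pi/2$ for $j>r$.
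Assumption 1 gives $u_1 \neq v_1$, hence
\begin{equation} \label{eq:beta}
0 < \beta := \sin^2\theta_1 \leq \sin^2\theta_j \quad \text{for all } j.
\end{equation}


\section{Support Vector Machines}

A \emph{training dataset} is a list of nonzero trajectories
$Y_1,\ldots,Y_L$, $L \geq 1$, with labels $\ell_k = 1$ if
$Y_k \in \mathcal V_1$ and $\ell_k=-1$ if $Y_k \in \mathcal V_2$.
The \emph{feature vector} of $Y$ is the Kronecker product
$\Phi(Y) := Y \otimes Y$, so that
\begin{equation} \label{eq:kernel}
\Phi(Z)^\top \Phi(Y) = (Z^\top Y)^2 .
\end{equation}
Write $\overline\Phi_k := \Phi(Y_k/\|Y_k\|)$, where $\|\cdot\|$ is the
Euclidean norm. The SVM of \cite{BT2018} is the program
\begin{equation} \label{eq:SVM}
\begin{array}{l}
\displaystyle \min_w \; \frac{1}{2}\|w\|^2 \\[3mm]
\text{subject to } \;\; \ell_k\, w^\top \overline\Phi_k \geq 1,
\quad k=1,\ldots,L.
\end{array}
\end{equation}
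It asks for the point of least norm in a closed convex set, and so it
has a unique solution $w_D$ as soon as it is feasible. The \emph{margin}
of this solution is
\begin{equation} \label{eq:margin}
\rho_D := \min_{k=1,\ldots,L} \frac{|w_D^\top \overline\Phi_k|}{\|w_D\|}.
\end{equation}


\section{Model-based Classification}

First-order systems show which classifier to use.
\salt

\emph{Example 1.} Let $n_1=n_2=1$. The function
$(u_1^\top Y)^2-(v_1^\top Y)^2$ equals $\sin^2\theta_1$ at $Y=u_1$ and
$-\sin^2\theta_1$ at $Y=v_1$. After division by $\sin^2\theta_1$,
it returns the label of each normalized trajectory. \qedp
\salt

By (\ref{eq:principal}), different pairs of principal vectors are orthogonal
to each other. We therefore add up one such term per pair:
\begin{equation} \label{eq:w}
w_* := \sum_{j=1}^{n_1} \frac{\Phi(u_j)}{\sin^2\theta_j}
     - \sum_{j=1}^{n_2} \frac{\Phi(v_j)}{\sin^2\theta_j}.
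\end{equation}

\begin{theorem}[A classifier that reproduces the labels] \label{thm:identity}
Under Assumption 1,
\begin{equation} \label{eq:identity}
w_*^\top \Phi(Y) =
\left\{
\def\arraystretch{1.3}
\begin{array}{rl}
\|Y\|^2 & \quad \text{if } Y \in \mathcal V_1, \\
-\|Y\|^2 & \quad \text{if } Y \in \mathcal V_2.
\end{array}
\right.
\end{equation}
\end{theorem}
\salt

\emph{Proof of Theorem \ref{thm:identity}.}
For $Y = \sum_{j=1}^{n_1} z_j u_j$, equations (\ref{eq:principal}) and
(\ref{eq:kernel}), together with $\cos\theta_j=0$ for $j>r$, give
\begin{equation} \label{eq:computation}
w_*^\top \Phi(Y)
= \sum_{j=1}^{n_1} \frac{z_j^2 - z_j^2\cos^2\theta_j}{\sin^2\theta_j}
= \|Y\|^2 .
\end{equation}
Exchanging the two systems changes the sign of $w_*$ and gives the
second case. \qedp
\salt

\begin{remark}[Relation to known constructions] \label{rem:credit}
Let $\mathcal Q_i$ be the orthogonal projection onto $\mathcal V_i$.
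The classifier of \cite{BT2018} is
$w_M = \mathrm{vec}(\mathcal Q_1-\mathcal Q_2)$, which is
(\ref{eq:w}) without the denominators; its expansion over orthonormal bases
appears in \cite[Section IV-A]{BT2018}. The vector $w_*$ corresponds instead to the
pseudoinverse of $\mathcal Q_1-\mathcal Q_2$, because
$(u_ju_j^\top - v_jv_j^\top)^2$ acts as $\sin^2\theta_j$ times the identity on the
plane of $u_j$ and $v_j$. For complementary subspaces, Buckholtz
\cite{Buckholtz1997,Buckholtz2000} expressed this inverse through an oblique
projection, and (\ref{eq:identity}) can also be deduced from his formula.
None of these facts is needed for the proofs. \qedp
\end{remark}


\section{Data-driven Classification}

\subsection{The margin bound}

Denote the sum of the weights in (\ref{eq:w}) by
\begin{equation} \label{eq:Gamma}
\Gamma := \sum_{j=1}^{n_1} \frac{1}{\sin^2\theta_j}
        + \sum_{j=1}^{n_2} \frac{1}{\sin^2\theta_j}.
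\end{equation}
The next statement contains \cite[Theorem 5]{BT2018}.
\salt

\begin{theorem}[Margin of the SVM] \label{thm:margin}
Under Assumption 1, for every training dataset, the program (\ref{eq:SVM})
has a unique solution and
\begin{equation} \label{eq:main}
\rho_D \,\geq\, \frac{1}{\sqrt{\Gamma}}
\,\geq\, \sqrt{\frac{\beta}{n_1+n_2}}
\,>\, \frac{\beta}{\sqrt{2\,(n_1+n_2)}}.
\end{equation}
\end{theorem}
\salt

\emph{Proof of Theorem \ref{thm:margin}.}
By (\ref{eq:identity}), $w_*^\top\overline\Phi_k = \ell_k$ for all $k$.
So $w_*$ is feasible, $w_D$ exists and is unique, and
\begin{equation}
\rho_D \geq 1/\|w_D\| \geq 1/\|w_*\|.
\end{equation}
By (\ref{eq:identity}) again, $w_*^\top\Phi(u_j)=1$ and
$w_*^\top\Phi(v_j)=-1$, so multiplying (\ref{eq:w}) by $w_*^\top$ gives
$\|w_*\|^2=\Gamma$. Finally, $\Gamma$ has $n_1+n_2$ terms, each at most
$1/\beta$, and $0<\beta\leq 1$. \qedp

\subsection{Worst-case datasets}

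The proof of (\ref{eq:BT}) is now complete. A further use of (\ref{eq:w})
shows that the first bound in (\ref{eq:main}) cannot be improved for any
pair of systems.
\salt

\begin{theorem}[Exact worst-case margin] \label{thm:tight}
Under Assumption 1, suppose that the training dataset contains all the
principal vectors. Then $w_D=w_*$ and $\rho_D = 1/\sqrt\Gamma$.
Consequently, $1/\sqrt\Gamma$ is the minimum of $\rho_D$ over all
training datasets.
\end{theorem}
\salt

\emph{Proof of Theorem \ref{thm:tight}.}
The constraints include $w_D^\top\Phi(u_j)\geq 1$ and
$w_D^\top\Phi(v_j)\leq -1$. Multiplying (\ref{eq:w}) by $w_D^\top$ gives
$w_D^\top w_* \geq \Gamma = \|w_*\|^2$, whence $\|w_D\|\geq\|w_*\|$ by the
Cauchy--Schwarz inequality. The feasible vector $w_*$ is therefore the
optimal one. Its margin is $1/\sqrt\Gamma$ because
$|w_*^\top\overline\Phi_k|=1$ for all $k$. \qedp


\section{Discussion}

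\subsection{Comparison with the original proof}

Besides the comparison of the SVM with a feasible vector, the proof in
\cite{BT2018} has four ingredients:
\begin{enumerate}
\item[(i)] \emph{Correctness.} The vector $w_M$ is built from observability
Gramians and shown to be correct by identifying its values with
a difference of two least-squares costs \cite[Theorem 2]{BT2018}.
\item[(ii)] \emph{Feasibility.} It is rescaled by a data-dependent
constant so as to meet the constraints \cite[Theorem 3]{BT2018}.
\item[(iii)] \emph{Norm.} Its length is bounded through the
Frobenius norms of two projections.
\item[(iv)] \emph{Values.} Its values are bounded away from zero by an
external result (Theorem 1 of reference [9] in \cite{BT2018}).
\end{enumerate}
The computation (\ref{eq:computation}) takes the place of all four.
It rests only on the singular value decomposition that defines the angles.

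The conclusions of (i) and (ii) are recovered along the way.
Without its denominators, (\ref{eq:computation}) reads
\begin{equation} \label{eq:wM}
w_M^\top\Phi(Y) = \sum_{j=1}^{n_1} z_j^2 \sin^2\theta_j
\end{equation}
on $\mathcal V_1$, and likewise with the opposite sign on $\mathcal V_2$.
Hence $w_M$ is correct. If the data are not normalized, then
$w_*/\min_k\|Y_k\|^2$ is feasible by (\ref{eq:identity}).

\subsection{The role of the weights}

Sharper estimates in (iii) and (iv) would not give (\ref{eq:main}).
On the dataset of principal vectors, (\ref{eq:wM}) shows that the margin of
$w_M$ is exactly $\beta/\|w_M\|$, with
\begin{equation}
\|w_M\|^2 = \sum_{j=1}^{n_1}\sin^2\theta_j + \sum_{j=1}^{n_2}\sin^2\theta_j .
\end{equation}
If $n_1\neq n_2$, for instance, one of these terms equals $1$.
The margin of $w_M$ is then at most $\beta$, which is below
$\sqrt{\beta/(n_1+n_2)}$ whenever $\beta<1/(n_1+n_2)$.
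Equal weights spend too much of the norm on directions that are
already well separated.

\subsection{Expected risk}

In \cite{BT2018}, the margin is used in a risk bound from
\cite{Bartlett1999}, in which it enters through $1/\rho_D^2$.
Theorem \ref{thm:margin} lowers the guaranteed value of this quantity from
$2(n_1+n_2)/\beta^2$ to $\Gamma\leq(n_1+n_2)/\beta$.
The gain is a factor of at least $2/\beta$, which grows as the
systems become harder to distinguish.


\section{A Numerical Example}

Take $n_1=n_2=m=n$, $N=2$, $C_1=C_2=I$ and $A_1=-A_2=aI$ with $0<a\leq1$.
If $e_1,\ldots,e_n$ is the standard basis of $\mathbb R^n$, one can choose
\begin{equation}
u_j = \frac{\mathrm{col}(e_j,\,a e_j)}{\sqrt{1+a^2}}, \qquad
v_j = \frac{\mathrm{col}(e_j,\,-a e_j)}{\sqrt{1+a^2}}.
\end{equation}
All principal angles coincide, and $\beta = 4a^2/(1+a^2)^2$ ranges over
$(0,1]$. The classifier (\ref{eq:w}) becomes
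\begin{equation}
w_*^\top\Phi(Y) = (a+1/a)\; y(0)^\top y(1),
\end{equation}
and substituting $y(1)=\pm a\,y(0)$ confirms (\ref{eq:identity}).
Here $\Gamma=2n/\beta$. By Theorem \ref{thm:tight}, the bound
$\sqrt{\beta/(n_1+n_2)}$ is thus attained for every $\beta$ and every
common order $n$. For $n=3$ and $a=0.1$, the worst-case margin is about $0.081$,
whereas (\ref{eq:BT}) guarantees about $0.011$.

For the feedback example of \cite[Section VII]{BT2018}, the orders are
$n_1=n_2=3$ and the value reported for an infinite observation window is
$\beta=0.004$. With these numbers, the guaranteed margin rises from
about $0.0012$ to about $0.026$, and the bound on $1/\rho_D^2$ drops by a
factor of $500$.


\section{Concluding Remarks}

We have obtained the margin bound of Battistelli and Tesi from one identity,
satisfied by a classifier that weights each principal vector by the inverse
squared sine of its angle. This classifier is the SVM solution on a
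worst-case dataset, which explains why the argument gives the exact constant.
The identity relies on trajectories lying exactly in two subspaces, so
noisy observations and nonlinear dynamics would require further work.


\begin{thebibliography}{99}

\bibitem{Burges1998}
C.~J.~C. Burges, ``A tutorial on support vector machines for pattern
recognition,'' \emph{Data Mining and Knowledge Discovery}, vol.~2,
pp.~121--167, 1998.

\bibitem{Bartlett1999}
P.~Bartlett and J.~Shawe-Taylor, ``Generalization performance of support
vector machines and other pattern classifiers,'' in \emph{Advances in Kernel
Methods: Support Vector Learning}. MIT Press, 1999, pp.~43--54.

\bibitem{BT2018}
G.~Battistelli and P.~Tesi, ``Classification for dynamical systems:
Model-based approach and support vector machines,'' arXiv:1803.10552, 2018.

\bibitem{BT2021}
G.~Battistelli and P.~Tesi, ``Classification for dynamical systems:
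Model-based and data-driven approaches,'' \emph{IEEE Transactions on
Automatic Control}, vol.~66, pp.~1741--1748, 2021.

\bibitem{MB2023}
D.~Martinez and M.~Boutayeb, ``Minimum distance classification for dynamical
systems and sensors,'' \emph{IEEE Sensors Journal}, vol.~23, no.~22,
pp.~28454--28461, 2023.

\bibitem{MB2024}
D.~Martinez and M.~Boutayeb, ``Nullspace-based metric for classification of
dynamical systems and sensors,'' in \emph{Lecture Notes in Computer Science},
vol.~15016. Springer, 2024, pp.~18--29.

\bibitem{Martinez2026}
D.~Martinez, ``Minimum distance classification for nonlinear dynamical
systems,'' arXiv:2601.04058, 2026.

\bibitem{Fukui2015}
K.~Fukui and A.~Maki, ``Difference subspace and its generalization for
subspace-based methods,'' \emph{IEEE Transactions on Pattern Analysis and
Machine Intelligence}, vol.~37, no.~11, pp.~2164--2177, 2015.

\bibitem{Xu2025}
A.~S. Xu, C.~Yaras, P.~Wang, and Q.~Qu, ``Linearly separable features in
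shallow nonlinear networks: Width scales polynomially with intrinsic data
dimension,'' arXiv:2501.02364, 2025.

\bibitem{Buckholtz1997}
D.~Buckholtz, ``Inverting the difference of Hilbert space projections,''
\emph{American Mathematical Monthly}, vol.~104, no.~1, pp.~60--61, 1997.

\bibitem{Buckholtz2000}
D.~Buckholtz, ``Hilbert space idempotents and involutions,''
\emph{Proceedings of the American Mathematical Society}, vol.~128,
pp.~1415--1418, 2000.

\bibitem{Bjorck1973}
\AA.~Bj\"orck and G.~H. Golub, ``Numerical methods for computing angles
between linear subspaces,'' \emph{Mathematics of Computation}, vol.~27,
pp.~579--594, 1973.

\end{thebibliography}

\end{document}
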